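# Limit Laws for Matching Marketplaces and the Validity of Shadow Price Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that matches supply and demand by linear programming can use shadow prices to correct its A/B tests for interference. Confidence intervals require a distribution theory, and the available theory assumes a fixed set of abundant types. We remove this assumption. We consider arbitrary network flow marketplaces with Poisson arrivals, integer capacities, and match values at most one, and let $n$ be the expected number of participants. We first prove that the matching value, centered and divided by $\sqrt n$, is within Wasserstein distance $O(n^{-1/8}\log n)$ of a concave nondecreasing function of one standard normal variable. The bound is uniform over all such marketplaces. It rests on an approximate Ehrhard inequality for gross substitutes functions of independent Bernoulli variables. When the variance of the value is of order $n$, we identify all of its limit laws and characterize when shadow price inference works. The usual confidence interval is asymptotically valid for all treatments that change demand and supply rates by a relative $O(n^{-1/2})$ if and only if the value is asymptotically normal, and if and only if its skewness tends to zero.

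## 1 Introduction

In a marketplace experiment, treated and untreated users compete for the same supply. Comparing the two groups therefore misstates the effect of a launch. Bright, Delarue and Lobel (2022) observed that a platform that matches by linear programming already computes the needed correction. Their shadow price (SP) estimator credits each user with a marginal value in place of a realized value. They prove that it is unbiased for the derivative of the expected platform value at every market size. They analyze its variance only in a fluid limit, where the types are fixed, each type is abundant, and the dual solution is unique.

Many marketplaces are large but *thin*: they have many participants and few of any one type. In the ride-hailing simulation of that paper, every rider and every driver is a separate type. The fluid limit can be a poor guide in this regime. For example, uniqueness of the fluid shadow prices is neither necessary nor sufficient for valid inference (Section 5.1). This leaves two basic questions. What distributions can the value of a large marketplace have? And when can a platform trust the error bars on its shadow price estimate?

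We study both questions for network flow marketplaces with Poisson arrivals, integer capacities, and bounded match values. The network and the number of types are unrestricted. We measure size by the expected number of participants $n$.

Our first main result is that, on the scale $\sqrt n$, the value of every such marketplace is distributed approximately as a concave function of a single normal variable. When the variance is of order $n$, the limit laws are exactly those generated by marketplaces with one demand type and one supply type. Thinness and network structure determine which of these laws appears, but they create no new ones.

In the fluid limit, this conclusion follows from Ehrhard's inequality, because the value is a concave function of nearly Gaussian counts. In a thin market the counts are far from Gaussian, and replacing them by Gaussian variables changes the answer. We therefore prove an approximate Ehrhard inequality directly on the discrete cube. It holds for every gross substitutes function with bounded marginal values, so it also covers the rank of a random subset of any matroid.

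Our second main result characterizes when the SP confidence interval is valid. We assume that the variance of the value is of order $n$. We consider treatments that change rates on either side of the market by a relative $O(n^{-1/2})$, the scale at which statistical significance is in doubt. The interval is valid for all such treatments exactly when the value is asymptotically normal, and this happens exactly when its skewness vanishes. The last condition mentions neither treatments nor shadow prices. It can be assessed from the values of independent repetitions of the market.

Finally, we show that these conditions are typical. They hold in every marketplace outside a small set of supply–demand balances. They hold at every balance in planar bipartite marketplaces with a bounded matching radius, bounded density, and size proportional to area.

## 2 Related Literature

Asymptotic analyses of marketplace experiments usually pass to a mean-field or continuum model. Examples include Johari et al. (2022) for choice-based platforms, Munro, Kuang and Wager (2021) for price equilibria, Liao and Kroer (2024) for paced auctions, and Munro (2025) for cutoff mechanisms. These papers cover outcomes and treatments that we do not, but interference in their models passes through a fixed number of aggregate quantities. Our setting needs no limiting model.

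In fixed dimension, the value of a linear program with an asymptotically normal right-hand side converges to a minimum of Gaussian variables over the optimal dual face (see Shapiro, 1991; Sommerfeld and Munk, 2018). Fang and Santos (2019) relate such non-Gaussian limits to the failure of standard inference. They are the closest precedent for our second result, for a fixed map applied to an asymptotically Gaussian input. In thin regimes, central limit theorems are known for particular models, such as the matching number of a sparse random graph (Glasgow et al., 2024). For general matroids, Balcan and Harvey (2018) show that the rank of a typical set is roughly a concave function of its size. Their result concerns the typical value, while ours concerns the law of the fluctuations. We know of no earlier classification of these laws for network flows or gross substitutes functions.

Our main proof builds on the Gaussian inequality of Ehrhard (1983). From Borell (2003) we take the comparison of three functions on the normal quantile scale. From van Handel (2018) we take the view of this comparison as a control problem. The concavity we use is a variant of an observation of Dughmi, Roughgarden and Yan (2011) on matroid rank sums, combined with the tree structure of discrete Hessians (Hirai and Murota, 2004). The new step is a way to carry out the control argument when the inputs are binary. Two auxiliary arguments adapt known methods: Stein's method on Poisson space (Last, Peccati and Schulte, 2016), and the planar argument of Aizenman and Wehr (1990), for which see also Chatterjee (2018).

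## 3 The Model

### 3.1 The Platform

We use the network flow model of Bright, Delarue and Lobel, with the scaling parameter absorbed into the rates. A finite directed network has one sink for each demand type, one source for each supply type, and any number of intermediate nodes. Each arc has a real value and a capacity. We set $\epsilon_i=1$ for demand types and $\epsilon_i=-1$ for supply types.

Given counts $N=(N_i)$, let $\Phi(N)$ be the largest value of a flow that respects capacities, is conserved at intermediate nodes, and uses at most $N_i$ units of each type $i$. The following assumption is in force throughout.

**Assumption 1.** *Capacities are nonnegative integers or infinite, and $\Phi$ is finite. Every simple path from a supply node to a demand node has value at most $1$. The counts $N_i$ are independent Poisson variables with means $\lambda_i>0$.*

We write $n=\sum_i\lambda_i$, $V=\Phi(N)$ and $\sigma^2=\operatorname{Var}V$. With $D_iH(N)=H(N+\mathbf e_i)-H(N)$, the upward and downward shadow prices are
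$$A_i^+=D_i\Phi(N),\qquad A_i=\Phi(N)-\Phi(N-\mathbf e_i),$$
where $A_i=0$ if $N_i=0$. Both lie in $[0,1]$, since removing a unit costs at most one path of a flow decomposition.

Asymptotic statements refer to arbitrary sequences of marketplaces with $n\to\infty$. The network may change freely along the sequence. We always have $\sigma^2\le n$, and we call a sequence *nondegenerate* if $\liminf\sigma^2/n>0$. Without finite capacities, this holds whenever $\mathbb EV$ is of order $n$ (Appendix C.1).

Throughout, $Z$ is a standard normal variable with distribution function $\mathcal N$ and density $\varphi$. We write $W_1$ for the Wasserstein distance, the smallest mean absolute difference over couplings.

### 3.2 The Experimental Setting

The platform randomizes the units whose types lie in a set $J$, with a fixed treatment fraction $\rho\in(0,1)$. The set $J$ may contain demand types, supply types, or both. Treatment changes the arrival rates by a vector $\beta$ supported on $J$.

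We let $\lambda$ denote the rates *during* the experiment. Global control then has rates $\lambda-\rho\beta$, and global treatment has rates $\lambda+(1-\rho)\beta$. The global treatment effect is
$$\Delta=\mathbb E_{\lambda+(1-\rho)\beta}V-\mathbb E_{\lambda-\rho\beta}V .$$
The effect size is $\delta=\max_i|\beta_i|/\lambda_i$. A sequence of treatments is *local* if $\delta=O(n^{-1/2})$.

For $i\in J$, the treated and control counts $N_i^T$ and $N_i^C$ are independent Poisson variables with sum $N_i$. Their means are $\rho(\lambda_i+(1-\rho)\beta_i)$ and $(1-\rho)(\lambda_i-\rho\beta_i)$.

**Definition 1.** *The SP estimator and its standard error are given by*
$$\hat\Delta=\sum_{i\in J}A_i\Big(\frac{N_i^T}{\rho}-\frac{N_i^C}{1-\rho}\Big),\qquad \hat s^2=\frac{1}{\rho(1-\rho)}\sum_{i\in J}N_iA_i^2 .$$
*For a fixed $\alpha\in(0,1)$, the SP interval is $\hat\Delta\pm z_\alpha\hat s$, where $z_\alpha=\mathcal N^{-1}(1-\alpha/2)$. It is* valid *if the probability that it contains $\Delta$ tends to $1-\alpha$.*

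This is the ordinary A/B interval with shadow prices as outcomes. We call a sequence of experiments *informative* if $\liminf n^{-1}\mathbb E\sum_{i\in J}N_iA_i>0$. This is automatic when the marketplaces are nondegenerate and all types are randomized.

## 4 The Distribution of the Matching Value

### 4.1 A Universal Shape

Consider first one demand type, ample supply, and unit-capacity routes of decreasing value. The value is then a concave function of one nearly Gaussian count. Our first result says that every marketplace fluctuates like this example.

**Theorem 1.** *There is an absolute constant $C$ such that, for every marketplace with $n\ge2$, some concave nondecreasing function $\psi:\mathbb R\to\mathbb R$ satisfies*
$$W_1\Big(\frac{V-\mathbb EV}{\sqrt n},\ \psi(Z)\Big)\le C\,n^{-1/8}\log n .$$

**Corollary 1.** *The limit laws of $(V-\mathbb EV)/\sigma$ along nondegenerate sequences are exactly the laws of $\psi(Z)$, where $\psi$ is concave, nondecreasing and Lipschitz, with $\mathbb E\psi(Z)=0$ and $\mathbb E\psi(Z)^2=1$. Each of these laws, except the normal law, has a strictly negative third moment.*

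A nondegenerate marketplace can therefore depart from normality only by being skewed toward bad outcomes. Bounded marginal values alone do not imply this. The maximum of two independent Poisson counts with a common large mean has bounded marginal values, but it is skewed to the right.

Nor does Theorem 1 come from replacing the counts by Gaussian variables. If $N_1,N_2$ are Poisson with mean one, $\min(N_1,N_2)$ has variance about $0.42$. For Gaussian inputs with the same means and variances, it is about $0.68$. The discrepancy persists in a marketplace made of many such pairs.

### 4.2 An Ehrhard Inequality for Gross Substitutes

The property of network flows that we use is the following exchange axiom. It is equivalent to the usual gross substitutes condition (Fujishige and Yang, 2003).

**Definition 2.** *A function $f$ on the subsets of a finite set is* gross substitutes *if, for all sets $S,T$ and all $e\in S\setminus T$, the sum $f(S)+f(T)$ is at most $f(S-e)+f(T+e)$, or at most $f(S-e+e')+f(T+e-e')$ for some $e'\in T\setminus S$. It is* normalized *if $|f(S+e)-f(S)|\le1$ for all $S$ and $e$.*

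We do not require $f$ to be monotone. We write $\mathbb P_p$ for the law of a random set containing each $e$ independently with probability $p_e$.

**Theorem 2.** *There are absolute constants $C$ and $n_0$ with the following property. Let $f$ be a normalized gross substitutes function. Let $p^0,p^1$ have entries in $(0,1)$, and put $p^*=(p^0+p^1)/2$ and $\kappa_e=p_e^*(1-p_e^*)$. Suppose that $n\ge n_0$, that $\sum_e\kappa_e\le n$, and that $|p^1_e-p^0_e|\le n^{-3/8}\kappa_e$ for all $e$. Set $\eta=Cn^{-1/8}\log n$. If*
$$\mathbb P_{p^k}(f\ge y_k)\ge\mathcal N(z_k)\quad\text{and}\quad|z_k|\le\sqrt{\log n}\qquad\text{for }k=0,1,$$
*then*
$$\mathbb P_{p^*}\Big(f\ge\frac{y_0+y_1}2-\eta\sqrt n\Big)\ge\mathcal N\Big(\frac{z_0+z_1}2-\eta\Big).$$

The Gaussian proof steers three copies of the input by small shifts, keeping the third copy at the midpoint of the other two. Binary inputs have neither small shifts nor midpoints. We get around this by holding a small fraction of each probability $p_e$ in reserve. The expectation of $f$ over the reserve is concave in the reserved probabilities, up to a negligible correction. We then reveal the rest of the input one element at a time. The three copies share what is revealed, and we steer them only through their reserves.

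Theorem 1 is a consequence of the case $p^0=p^1$, through the following statement. The case $p^0\ne p^1$ drives the results of the next section.

**Corollary 2.** *Let $f$ be a normalized gross substitutes function, and suppose that $n\ge2$ and $\sum_ep_e(1-p_e)\le n$. Then, under $\mathbb P_p$, the conclusion of Theorem 1 holds with $f$ in place of $V$.*

## 5 Inference with the Shadow Price Estimator

### 5.1 Kinks in a Finite Market

For $|t|<1$, let $\mathbb P_t$ be the law of the marketplace with rates $\lambda_i(1+\epsilon_it)$. We call $t$ the *balance*, since raising it adds demand and removes supply. The function $\Lambda(t)=\mathbb E_tV$ is smooth and concave (Appendix C.1). Its loss of slope on $[-t,t]$ is
$$\omega(t)=\Lambda'(-t)-\Lambda'(t).$$

**Definition 3.** *A sequence of marketplaces is* kink-free *if $\omega(h/\sqrt n)=o(n)$ for every fixed $h>0$.*

This is the finite-market counterpart of having unique fluid shadow prices. Let $U_d$ and $U_s$ be the sums of $N_iA_i$ over demand types and supply types, respectively.

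**Theorem 3.** *For a nondegenerate sequence of marketplaces, the following are equivalent.*

*(a) When all types are randomized, the SP interval is valid for every local sequence of treatments.*

*(b) Total shadow prices concentrate: $\operatorname{Var}U_d+\operatorname{Var}U_s=o(n^2)$.*

*(c) The sequence is kink-free.*

*(d) $(V-\mathbb EV)/\sigma$ converges in law to $Z$.*

*(e) The skewness $\mathbb E(V-\mathbb EV)^3/\sigma^3$ tends to zero.*

*When these conditions hold, the SP interval is valid for every informative sequence of experiments with local treatments, including those that randomize only demand.*

The main implication runs from (e) to (a). One might expect that prices could fluctuate widely while leaving the distribution of the total value symmetric. Theorem 2 rules this out. If the value is normal at one balance, concavity forces it to be normal with the same variance at all nearby balances, and this is incompatible with a kink.

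Two examples show that the fluid model does not decide these conditions. First, take $n/2$ separate pairs, each with one demand type, one supply type, unit rates and match value one. No fluid price is unique, but $V$ is a sum of independent identically distributed terms, so the interval is valid.

Second, take $k$ demand types of rate one. Join each by an arc of capacity one and value one to a single supply type of rate $(1-1/\mathrm e)k$. The fluid prices are unique: one for supply and zero for demand. However, the number of demand types that actually appear has the same mean as the supply. The realized supply price is zero or one with probabilities tending to $1/2$, so all five conditions fail.

### 5.2 When the Conditions Hold

A concave function with bounded slope cannot bend sharply in many places. This gives validity at most balances, even for effects well beyond the local range.

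**Proposition 1.** *Fix $\gamma\in(0,1)$. To each marketplace one can assign a set of exceptional balances in $[-1/2,1/2]$, of measure at most $\gamma$, with the following property. Every sequence of marketplaces run at nonexceptional balances in this interval is kink-free. Along it, the SP interval is valid for all informative experiments with $\delta=o(n^{-1/4})$.*

In the basic geometry of ride-hailing, no balance needs to be excluded. We call a sequence *planar* if, for fixed constants $c,\bar\lambda>0$, each marketplace meets three conditions:

- Each type has a location in a square $[0,\ell)^2$, and $n\ge c\ell^2$.
- The total arrival rate in any unit square is at most $\bar\lambda$.
- There are no intermediate nodes, and arcs join only types at distance at most one.

Rates and match values may otherwise vary arbitrarily across space.

**Proposition 2.** *Every planar sequence is kink-free. In particular, every nondegenerate planar sequence satisfies all the conditions of Theorem 3.*

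## 6 Takeaways

The substitution structure of a matching program is enough to describe its fluctuations, with no fluid approximation. For nondegenerate marketplaces, the limit laws are concave transforms of the normal law, and skewness alone decides whether shadow price intervals are valid for all local treatments.

These results have limits. The skewness criterion is asymptotic, and we give no numerical threshold for it. We do not claim that the exponent $1/8$ is optimal. Our inference results concern the optimized objective and effect sizes that tend to zero, so they do not cover secondary metrics or large interventions.

## Appendix A. Gross substitutes: proofs

We identify sets with vectors in $\{0,1\}^m$. We write $\partial_ef$ for the change in $f$ when coordinate $e$ goes from $0$ to $1$.

If $f$ is normalized, the increments of its Doob martingale under $\mathbb P_p$ are $(X_e-p_e)$ times predictable factors in $[-1,1]$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, we obtain, with $\kappa=\sum_ep_e(1-p_e)$,
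$$\operatorname{Var}f\le\kappa,\qquad\mathbb E\exp\big(t(f-\mathbb Ef)\big)\le\exp(t^2\kappa)\quad\text{for }|t|\le1.\tag{1}$$

To represent a marketplace, create $M$ potential units of each type. Let $x_e=1$ mean that a demand unit is *present*, or that a supply unit is *absent*. Let $f(x)$ be the resulting value. The next lemma is standard (Murota, 2003), and we include its short proof.

**Lemma 1.** *The function $f$ is normalized and gross substitutes.*

*Proof.* Normalization holds because shadow prices lie in $[0,1]$. Add a node for each potential unit, and a hub $o$. Give each demand unit incoming arcs from its type node and from $o$, and require net inflow $x_e$. Give each supply unit outgoing arcs to its type node and to $o$, and require net inflow $x_e-1$. New arcs have capacity one and value zero. Impose conservation at all original nodes and no constraint at $o$. Then $f(x)$ is the largest value of an integral feasible flow.

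Take optimal integral flows for $S$ and $T$. Decompose their difference into unit paths and cycles that agree with it in sign on every arc. For $e\in S\setminus T$, one path ends at $e$, and it starts at $o$ or at some $e'\in T\setminus S$. Subtract this path from the first flow and add it to the second. Capacities are respected and the sum of the values is unchanged, which gives the exchange inequality. ∎

Let each unit of type $i$ be present with probability $\lambda_i/M$. Then $\kappa\le n$, and as $M\to\infty$ the law of $f$ converges to that of $V$ in total variation and in $W_1$. In particular, (1) holds for $V$ with $\kappa=n$.

For a normalized gross substitutes function and distinct $e,e'\notin S$, put $H^S_{ee'}=-\partial_e\partial_{e'}f(S)$. Applying Definition 2 to the pairs $(S+e+e',S)$ and $(S+e+e',S+e'')$ gives
$$0\le H^S_{ee'}\le2,\qquad H^S_{ee'}\ge\min\big(H^S_{ee''},H^S_{e'e''}\big),\tag{2}$$
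where the upper bound comes from normalization. For marketplaces, the first inequality says that
$$\epsilon_i\epsilon_jD_iD_j\Phi\le0\quad\text{for all types }i,j,\text{ including }i=j.\tag{3}$$

**Lemma 2.** *Let $f$ be normalized and gross substitutes, and let $F(p)=\mathbb E_pf$. For each $x\in\{0,1\}^m$, the function*
$$G(x,q)=F\big((x_e+(1-x_e)q_e)_e\big)-2\sum_e(1-x_e)q_e^2$$
*is concave in $q\in[0,1/2]^m$.*

*Proof.* Fixing coordinates preserves (2), so we may take $x=0$. Set $H^S_{ee}=2$ for $e\notin S$, and set all entries with an index in $S$ to zero. For $0<u<2$, (2) shows that $H^S_{ee'}>u$ is an equivalence relation on the complement of $S$. Its indicator matrix is positive semidefinite. Integrating over $u$ shows that $H^S$ is positive semidefinite.

Now average over $S$ under $\mathbb P_q$. The resulting matrix has diagonal entries $2(1-q_e)$ and off-diagonal entries $-(1-q_e)(1-q_{e'})\,\partial^2F/\partial q_e\partial q_{e'}$. The Hessian of $F$ has zero diagonal, so $\nabla^2F\preceq\operatorname{diag}(2/(1-q_e))\preceq4I$. ∎

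## Appendix B. The distribution of the value: proofs

### B.1 The Ehrhard inequality

We begin with two facts about averaging on the normal quantile scale. In this subsection, all implied constants are absolute.

**Lemma 3.** *Let $L\ge1$ and $w\ge L$.*

*(i) Let $\zeta(t)$ be a random $C^2$ function with $|\zeta|\le3L$, $|\zeta'|\le1/w$ and $|\zeta''|\le1/w^2$. Then $\ell(t)=\mathcal N^{-1}(\mathbb E\mathcal N(\zeta(t)))$ satisfies $|\ell'|\le1/w$ and $|\ell''|\le7L/w^2$.*

*(ii) If $|c|\le3L$, $\mathbb EY=0$ and $|Y|\le1/w$, then*
$$\mathcal N^{-1}\big(\mathbb E\mathcal N(c+Y)\big)=c-\tfrac12c\,\mathbb EY^2+O(L^2\mathbb EY^2/w).$$

*Proof.* The function $\varphi\circ\mathcal N^{-1}$ is concave, so $\mathbb E\varphi(\zeta)\le\varphi(\ell)$. Part (i) now follows from $|\ell|\le 3L$ and the identities
$$\varphi(\ell)\ell'=\mathbb E[\varphi(\zeta)\zeta'],\qquad\varphi(\ell)(\ell''-\ell\,\ell'^2)=\mathbb E[\varphi(\zeta)(\zeta''-\zeta\,\zeta'^2)].$$
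For (ii), note that within distance $1/w$ of $c$ we have $\varphi=\varphi(c)\exp(O(L/w))$ and $|\mathcal N'''|=O(L^2\varphi(c))$. Taylor's theorem gives
$$\mathbb E\mathcal N(c+Y)-\mathcal N(c)=\varphi(c)\big[-\tfrac12c\,\mathbb EY^2+O(L^2\mathbb EY^2/w)\big].$$
The left side of (ii) lies within $1/w$ of $c$, so the mean value theorem finishes the proof. ∎

*Proof of Theorem 2.* Set
$$w=n^{3/8},\qquad L=2\sqrt{\log n},\qquad\theta=4L/w,\qquad\tau=L^2/w^3 .$$
We take $n_0$ large, so that in particular $\theta\le1/4$. The index $k$ ranges over $\{0,1,*\}$. We put $y_*=(y_0+y_1)/2$ and $z_*=(z_0+z_1)/2$.

**Step 1: the reserve.** Define
$$\bar q_e=\theta p_e^*,\qquad r_e^k=\frac{p_e^k-\bar q_e}{1-\bar q_e},\qquad\nu_e=r_e^*(1-r_e^*)=\frac{(1-\theta)\kappa_e}{(1-\bar q_e)^2}.$$
Let $X^k$ and $R$ be independent Bernoulli vectors with means $r^k$ and $\bar q$. Their coordinatewise maximum $Y^k$ has law $\mathbb P_{p^k}$. Direct computation gives $\frac34p_e^*\le r_e^*\le p_e^*$, $\nu_e\le2\kappa_e$, and
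$$r_e^k=r_e^*+\nu_e\gamma_e^k,\qquad\text{where }\gamma_e^*=0,\quad\gamma_e^0=-\gamma_e^1,\quad|\gamma_e^k|\le1/w.$$

**Step 2: three functions.** Choose nondecreasing $C^2$ functions $\chi_0=\chi_1$ and $\chi_*$ whose first two derivatives are bounded by $1$, as follows. The function $\chi_0$ equals $-3L$ on $(-\infty,-8L]$ and $L$ on $[0,\infty)$. The function $\chi_*$ equals $-L$ on $(-\infty,-16L]$ and $L$ on $[-8L,\infty)$. Then
$$\chi_*\big(\tfrac{s+t}2\big)\ge\tfrac12\big(\chi_0(s)+\chi_1(t)\big).\tag{4}$$
Indeed, if $s,t\ge-8L$ the left side equals $L$. Otherwise the right side is at most $-L$.

For $0\le j\le m$, $x\in\{0,1\}^j$ and $q\in\prod_{e\le j}[0,2\bar q_e]$, define
$$g_j^k(x,q)=\mathcal N^{-1}\Big(\mathbb E\,\mathcal N\Big(\chi_k\Big(\frac{G\big((x,X^k_{>j}),(q,\bar q_{>j})\big)-y_k+L^2w}{w}\Big)\Big)\Big).$$
These functions take values in $[-3L,L]$. We claim that there is an absolute constant $C_1$ such that, for all $j,x,q^0,q^1$,
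$$g_j^*\Big(x,\frac{q^0+q^1}2\Big)\ge\frac{g_j^0(x,q^0)+g_j^1(x,q^1)}2-E_j,\qquad E_j=C_1\tau\sum_{e>j}\nu_e.\tag{5}$$
For $j=m$, this follows from Lemma 2 and (4). Steps 3 and 4 pass from $j$ to $j-1$.

**Step 3: expansions in one coordinate.** Fix the first $j-1$ coordinates of $x$, $q^0$ and $q^1$, and use their midpoint $q^*$ for $k=*$. Abbreviate $r=r_j^*$, $\nu=\nu_j$, $\bar q=\bar q_j$ and $\gamma_k=\gamma_j^k$. Let $\phi_k(b,u)$ be the value of $g_j^k$ when $x_j=b$ and $q_j=u$.

As a function of these two variables, $G$ has the form
$$G_0+(b+(1-b)u)G_1-2(1-b)u^2,\qquad|G_1|\le1,$$
where $G_0$ and $G_1$ depend only on the other coordinates. Let $\ell_k(t)$ be the function obtained by substituting $G_0+tG_1$ for $G$ in the definition of $g_j^k$. Then $\phi_k(1,u)=\ell_k(1)$ for all $u$. Lemma 3(i) bounds the derivatives of $\ell_k$. Applied to a constant shift of $G$, it also gives $|\phi_k(0,u)-\ell_k(u)|\le2u^2/w$.

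Put
$$d_k=\phi_k(1,\bar q)-\phi_k(0,\bar q),\qquad c_k=\phi_k(0,\bar q)+rd_k .$$
Then $|c_k|\le3L$ and $|d_k|\le(1-\bar q+2\bar q^2)/w\le1/w$. Moreover $\ell_k'=d_k+O(L/w^2)$ throughout $[0,1]$.

If $|a|\le\theta$, then $\bar q+ra\in[0,2\bar q]$. Since $\bar q^2\le2\theta^2r$, we get $\phi_k(0,\bar q+ra)=\phi_k(0,\bar q)+rad_k+O(r\tau)$. Therefore
$$(1-r)\phi_k(0,\bar q+ra)+r\phi_k(1,\bar q+ra)=c_k+\nu ad_k+O(\nu\tau).\tag{6}$$

Next, $g_{j-1}^k=\mathcal N^{-1}(\mathbb E\mathcal N(\phi_k(X_j^k,\bar q)))$. The variable $\phi_k(X_j^k,\bar q)$ has mean $c_k+\nu\gamma_kd_k$ and variance $\nu d_k^2(1+O(1/w))$. Lemma 3(ii) gives
$$g_{j-1}^k=c_k+\nu\big(\gamma_kd_k-\tfrac12c_kd_k^2\big)+O(\nu\tau).\tag{7}$$

**Step 4: steering the reserves.** Choose
$$a_k=\gamma_k-\tfrac12c_k(d_k+d_*)\quad(k=0,1),\qquad a_*=\tfrac12(a_0+a_1).$$
These satisfy $|a_k|\le(1+3L)/w\le\theta$. Apply (5) with $q_j^k=\bar q+ra_k$, once for $x_j=0$ and once for $x_j=1$. Average the two inequalities with weights $1-r$ and $r$. Writing $\Gamma=c_*-\frac12(c_0+c_1)$, we obtain from (6) that
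$$\Gamma\ge\frac\nu2\sum_{k=0,1}a_k(d_k-d_*)-E_j-O(\nu\tau).$$
Because $\gamma_0+\gamma_1=0$, the sum equals
$$\sum_{k=0,1}\big(\gamma_kd_k-\tfrac12c_kd_k^2\big)+\tfrac12d_*^2(c_0+c_1).$$
Let $\Gamma'=g_{j-1}^*-\frac12(g_{j-1}^0+g_{j-1}^1)$. By (7),
$$\Gamma'=\Gamma-\frac\nu2c_*d_*^2-\frac\nu2\sum_{k=0,1}\big(\gamma_kd_k-\tfrac12c_kd_k^2\big)+O(\nu\tau).$$
Combining the last three displays gives
$$\Gamma'\ge-\tfrac12\nu d_*^2\,\Gamma-E_j-O(\nu\tau).$$
We also have $\Gamma=\Gamma'+O(L/w^2)$. Hence $(1+\frac12\nu d_*^2)\Gamma'\ge-E_j-C_1\nu\tau$ for an absolute constant $C_1$. The factor on the left is at least one and the right side is nonpositive, so $\Gamma'\ge-E_{j-1}$. This proves (5). At $j=0$, it reads
$$g_0^*\ge\tfrac12(g_0^0+g_0^1)-O(n^{-1/8}\log n).\tag{8}$$

**Step 5: returning to $f$.** Now $\bar q$ again denotes the whole vector. Let $\Sigma=\sum_e(1-X_e^k)\bar q_e$, which has mean at most $2\theta n$. The conditional mean of $f(Y^k)$ given $X^k$ differs from $G(X^k,\bar q)$ by at most $2\theta\Sigma$. Apply (1) conditionally on $X^k$. With $s=w^{-2}+2\theta/w$, we get
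$$\mathbb E\exp\Big(\pm\frac{f(Y^k)-G(X^k,\bar q)}w\Big)\le\mathbb E\exp(s\Sigma)\le\exp(2s\,\mathbb E\Sigma)=\exp(O(n\tau))\le2 .$$
The second inequality holds because $s\Sigma$ is a sum of independent terms in $[0,1]$. Thus $|f(Y^k)-G(X^k,\bar q)|\le L^2w$ except with probability $4n^{-4}$.

Since $\mathcal N(-L)\le n^{-2}$, the definitions of the $\chi_k$ give
$$\mathcal N(g_0^k)\ge\mathcal N(z_k)-5n^{-2}\quad(k=0,1),$$
$$\mathcal N(g_0^*)\le\mathbb P_{p^*}\big(f\ge y_*-2L^2w-16Lw\big)+5n^{-2}.$$
For large $n$ we have $\varphi(z)\ge1/n$ whenever $|z|\le\sqrt{\log n}+1$. The errors $5n^{-2}$ therefore cost only $O(1/n)$ on the quantile scale. Since $L^2w=4n^{3/8}\log n$, the theorem follows from (8). ∎

### B.2 The shape of the distribution

*Proof of Corollary 2 and Theorem 1.* We may discard deterministic coordinates. We may also assume that $n$ is large, since $\psi=0$ works for bounded $n$. Let $\xi=(f-\mathbb Ef)/\sqrt n$ and
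$$Q(z)=\sup\{y:\mathbb P(\xi\ge y)\ge\mathcal N(-z)\}.\tag{9}$$
Then $Q$ is nondecreasing, the supremum is attained, and $Q(Z)$ has the law of $\xi$. By (1), $\mathbb EQ(Z)^2\le1$ and $|Q(z)|=O(1+z^2)$. Theorem 2 with $p^0=p^1$ gives
$$Q\big(\tfrac{z_0+z_1}2+\eta\big)\ge\tfrac12\big(Q(z_0)+Q(z_1)\big)-\eta\qquad\text{for }|z_0|,|z_1|\le\sqrt{\log n}.\tag{10}$$

Let $B=\sqrt{\log n}-1$. Fix $z_0,z_1\in[-B,B]$ and write $z_t=(1-t)z_0+tz_1$. For dyadic $t\in[0,1]$, we claim that
$$Q(z_t+2\eta)\ge(1-t)Q(z_0)+tQ(z_1)-2\eta .$$
This is clear for $t\in\{0,1\}$. Otherwise write $t=(t'+k)/2$, where $k\in\{0,1\}$ and $t'\in[0,1]$ has a smaller denominator. Applying (10) to $z_{t'}+2\eta$ and $z_k$ proves the claim by induction. By monotonicity, it holds for every $t\in[0,1]$ with $Q(z_t+3\eta)$ on the left.

The least concave majorant $\psi$ of $Q$ on $[-B,B]$ is nondecreasing. By the claim, it satisfies
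$$Q(z)\le\psi(z)\le Q(z+3\eta)+2\eta .$$
Replace $\psi$ to the left of $1-B$ by a supporting line at that point, whose slope is $O(\log n)$. Extend it by a constant to the right of $B$. The result is concave and nondecreasing on $\mathbb R$.

The event $|Z|>B-1$ contributes $o(n^{-1/8})$ to $\mathbb E|\psi(Z)-Q(Z)|$. Its complement contributes at most
$$2\eta+\mathbb E[Q(Z+3\eta)-Q(Z)]=2\eta+\mathbb E\big[Q(Z)\big(\exp(3\eta Z-\tfrac92\eta^2)-1\big)\big],$$
which is $O(\eta)$ by Cauchy–Schwarz. This proves Corollary 2. Theorem 1 follows from Lemma 1 with $M$ large. ∎

*Proof of Corollary 1.* By Theorem 1, any limit law is a limit of laws $\psi_n(Z)$ with $\psi_n$ concave and nondecreasing. Quantile functions converge at continuity points, so the limit has the form $\psi(Z)$ with $\psi$ concave and nondecreasing. By (1), moments converge and the limit has sub-Gaussian tails. A supporting line of slope $s>0$ makes the lower tail of $\psi(Z)$ at least that of a normal variable with variance $s^2$. The slopes are therefore bounded.

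Conversely, take such a $\psi$ and rescale it to be $1$-Lipschitz. Use one demand type of rate $k$ and one supply type of rate $2k$. Join them by $2k$ unit-capacity paths, where path $l$ has value
$$\sqrt k\,\Big[\psi\Big(\frac{l-k}{\sqrt k}\Big)-\psi\Big(\frac{l-1-k}{\sqrt k}\Big)\Big].$$
These values lie in $[0,1]$ and are nonincreasing in $l$. Up to an additive constant, $V/\sqrt k$ equals $\psi((\min(N_1,N_2,2k)-k)/\sqrt k)$, which converges in law to $\psi(Z)$.

The sign of the third moment goes back to van Zwet (1964). For strictness, let $Z'$ be an independent copy of $Z$ and set
$$T(z)=\psi'(z)\int_0^1\mathbb E\psi'\big(uz+\sqrt{1-u^2}Z'\big)\,du .$$
The Gaussian covariance identity gives $\mathbb E\psi(Z)^3=2\operatorname{Cov}(\psi(Z),T(Z))$. The function $T$ is nonincreasing, with limits $\psi'(-\infty)^2$ and $\psi'(+\infty)^2$. If $\psi$ is not affine, then $\psi$ and $T$ are nonconstant and oppositely monotone, so the covariance is negative. ∎

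## Appendix C. Analysis of the SP interval: proofs

### C.1 Poisson identities

We use the following standard identities for functions of polynomial growth (Last and Penrose, 2017, Chapters 4, 19 and 20):
$$\frac{\partial}{\partial\lambda_i}\mathbb EH=\mathbb ED_iH,\qquad\mathbb E[N_iA_i]=\lambda_i\mathbb EA_i^+,$$
$$\operatorname{Cov}(H,H')=\int_0^1\sum_i\lambda_i\,\mathbb E[D_iH\cdot P_uD_iH']\,du.\tag{11}$$
Here $P_u$ averages over retaining each unit with probability $u$ and adding independent arrivals at rates $(1-u)\lambda$. It preserves expectations and satisfies $D_jP_u=uP_uD_j$. The first two identities also underlie Theorem 6 of Bright, Delarue and Lobel.

Write $|N|=\sum_iN_i$. From (11),
$$\sigma^2\le\sum_i\lambda_i\mathbb EA_i^+=\mathbb E[U_d+U_s]=\operatorname{Cov}(V,|N|).\tag{12}$$
Without finite capacities, duality gives $V=\sum_iN_iy_i$ for optimal dual prices $y$, and $y_i\le A_i$ whenever $N_i\ge1$. Hence $\mathbb EV\le\operatorname{Cov}(V,|N|)\le\sigma\sqrt n$. This and (12) justify the remarks on nondegeneracy and informativeness in Section 3.

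Differentiation and (3) give
$$\Lambda'(t)=\sum_i\lambda_i\epsilon_i\mathbb E_tA_i^+,\qquad\Lambda''(t)=-\sum_{i,j}\lambda_i\lambda_j\mathbb E_t|D_iD_j\Phi| .$$
By (3), $\epsilon_iA_i^+$ is nonincreasing in demand counts and nondecreasing in supply counts. Suppose that $|\mu_j-\lambda_j|\le t\lambda_j$ for all $j$. Then $\epsilon_i\mathbb E_\mu A_i^+$ lies between its values at balances $t$ and $-t$, so
$$\sum_i\lambda_i\,|\mathbb E_\mu A_i^+-\mathbb E_\lambda A_i^+|\le\omega(t).\tag{13}$$

### C.2 Three lemmas

**Lemma 4.** *Let $U_a=\sum_ia_iN_iA_i$ with $|a_i|\le1$. For $0<t<1$,*
$$\mathbb E|U_a-\mathbb EU_a|\le8\,\Omega(t),\qquad\text{where }\Omega(t)=\omega(t)+\sqrt n/t .$$

*Proof.* Split $a$ by sign and by side of the market. It suffices to prove the bound $2\Omega(t)$ when $a\ge0$ is supported on one side. Delete each unit of type $i$ independently with probability $ta_i$, leaving counts $N'$. By (3), $\Phi(N)-\Phi(N')\ge\sum_i(N_i-N_i')A_i$. Therefore
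$$Y:=t^{-1}\big(V-\mathbb E[\Phi(N')\mid N]\big)\ge U_a .$$
The vector $N'$ is Poisson with rates $\lambda_i(1-ta_i)$. Integrating the derivative of the expected value along this segment and using (13) gives $\mathbb EY\le\mathbb EU_a+\omega(t)$. By (1), $Y$ has standard deviation at most $2\sqrt n/t$. Thus $\mathbb E|U_a-\mathbb EU_a|\le2\mathbb E[Y-U_a]+2\sqrt n/t\le2\Omega(t)$. ∎

Given $N$, the units of type $i\in J$ are treated independently with probability $\rho+\rho(1-\rho)\beta_i/\lambda_i$. So $\hat\Delta$ is conditionally a sum of independent bounded terms. Its conditional variance is $\hat s^2(1+O(\delta))$, and its conditional mean is
$$\bar\Delta=\sum_iN_iA_i\beta_i/\lambda_i .$$
Let $\pi(b)=\mathbb P(|Z+b|\le z_\alpha)$, which is strictly decreasing in $|b|$ and has $\pi(0)=1-\alpha$. When $\hat s>0$ and $\delta$ is small, the Berry–Esseen theorem gives
$$\mathbb P\big(|\hat\Delta-\Delta|\le z_\alpha\hat s\mid N\big)=\pi\Big(\frac{\bar\Delta-\Delta}{\hat s}\Big)+O\Big(\delta+\frac1{\hat s}\Big),\tag{14}$$
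with a constant depending only on $\rho$.

**Lemma 5.** *Consider an informative sequence of experiments. Suppose there are $t=t_n\in(0,1)$ with $\Omega(t)=o(n)$ and $\delta\,\Omega(t)=o(\sqrt n)$. Then the SP interval is valid.*

*Proof.* The second condition implies $\delta=o(t)$. We have
$$\mathbb E\bar\Delta=\sum_i\beta_i\mathbb EA_i^+,\qquad\Delta=\int_{-\rho}^{1-\rho}\sum_i\beta_i\mathbb E_{\lambda+u\beta}A_i^+\,du .$$
So (13) and Lemma 4 give $\mathbb E|\bar\Delta-\Delta|\le9\delta\,\Omega(t)=o(\sqrt n)$. Lemma 4 also gives $\sum_{i\in J}N_iA_i\ge cn$ with probability tending to one, for some $c>0$. By Cauchy–Schwarz, $\hat s\ge\sum_{i\in J}N_iA_i/\sqrt{|N|}$, which is then of order $\sqrt n$. Now apply (14). ∎

**Lemma 6.** *Let $K=-\Lambda''(0)$. Then $W_1((V-\mathbb EV)/\sigma,Z)\le(n+4K)/\sigma^3$.*

*Proof.* Put $\xi=(V-\mathbb EV)/\sigma$. By Stein's lemma, the distance is at most the supremum of $|\mathbb E[\xi\phi(\xi)-\phi'(\xi)]|$ over functions with $|\phi'|\le1$ and $|\phi''|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Let
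$$T=\int_0^1\sum_i\lambda_iA_i^+\,P_uA_i^+\,du .$$
By (11), $\mathbb ET=\sigma^2$. Since $|D_i\phi(\xi)-\phi'(\xi)A_i^+/\sigma|\le\sigma^{-2}$, (11) also gives
$$|\mathbb E[\xi\phi(\xi)-\phi'(\xi)]|\le\sigma^{-2}|\operatorname{Cov}(T,\phi'(\xi))|+n\sigma^{-3}.$$
Both factors in each term of $T$ lie in $[0,1]$, so $\sum_j\lambda_j\mathbb E|D_jT|\le2K$. As $|D_j\phi'(\xi)|\le2/\sigma$, a last application of (11) bounds the covariance by $4K/\sigma$. ∎

### C.3 The characterization

*Proof of Theorem 3.* **(d) ⇔ (e).** By (1), the standardized values are tight and their moments converge along any weakly convergent subsequence. The equivalence follows from Corollary 1.

**(c) ⇒ (a), and the final assertion.** If $h_n\to\infty$ slowly enough, then $t=h_n/\sqrt n$ satisfies $\Omega(t)=o(n)$. Lemma 5 applies to every informative sequence with local treatments. By (12), randomizing all types is informative.

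**(a) ⇒ (b).** First take $\beta=\lambda/\sqrt n$. For $|u|\le1$, the Poisson laws with rates $\lambda$ and $\lambda+u\beta$ have chi-square divergence $\exp(u^2)-1$. Their total variation distance is therefore at most $|u|$. The variable $\sum_i\lambda_iA_i^+$ lies in $[0,n]$, so (12) gives
$$\Delta\ge\sqrt n\int_{-\rho}^{1-\rho}\big(\sigma^2/n-|u|\big)_+\,du\ge c\sqrt n$$
for some $c>0$.

We have $|\bar\Delta|\le\hat s\sqrt{|N|/n}$. On the event $\hat s\le n^{1/4}$, both endpoints of the interval are thus $O_{\mathbb P}(n^{1/4})$, and this event contributes $o(1)$ to the coverage. By (14), validity requires
$$\mathbb E\Big[\mathbf 1\{\hat s>n^{1/4}\}\,\pi\Big(\frac{\bar\Delta-\Delta}{\hat s}\Big)\Big]\to\pi(0).$$
Hence $\mathbb P(\hat s\le n^{1/4})\to0$ and $(\bar\Delta-\Delta)/\hat s\to0$ in probability. Since $\hat s=O_{\mathbb P}(\sqrt n)$, the sum $U_d+U_s=\sqrt n\,\bar\Delta$ is within $o_{\mathbb P}(n)$ of a deterministic number.

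Next take $\beta_i=\epsilon_i\lambda_i/\sqrt n$. The law of $\hat s$ is unchanged, so (14) gives the same conclusion for $U_d-U_s$. Finally, $0\le U_d,U_s\le|N|$ and $(|N|/n)^2$ is uniformly integrable. This gives (b).

**(b) ⇒ (d).** Let $U=U_d-U_s$. Then $\mathbb E_tU=\Lambda'(t)+t\sum_i\lambda_i\mathbb E_tA_i^+$. Differentiating at zero gives
$$\operatorname{Cov}\Big(U,\sum_i\epsilon_iN_i\Big)=-K+\sum_i\lambda_i\mathbb EA_i^+ .$$
Thus $K\le n+\sqrt{n\operatorname{Var}U}=o(n^{3/2})$, and Lemma 6 gives (d).

**(d) ⇒ (c).** Put $\xi_n=(V-\mathbb E_0V)/\sqrt n$ and $Z_n=\sum_i\epsilon_i(N_i-\lambda_i)/\sqrt n$. It suffices to argue along subsequences on which $(\xi_n,Z_n)$ converges in law to a pair $(\xi,Z_0)$. Here $Z_0$ is standard normal, and $\xi$ is centered normal with some variance $s^2$.

The log-likelihood ratio of $\mathbb P_{h/\sqrt n}$ to $\mathbb P_0$ is $hZ_n-h^2/2+o_{\mathbb P}(1)$. By Le Cam's third lemma, $\xi_n$ converges under $\mathbb P_{h/\sqrt n}$ to a variable $\xi^h$ whose law is given by
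$$\mathbb E\,g(\xi^h)=\mathbb E\big[g(\xi)\exp(hZ_0-h^2/2)\big].\tag{15}$$
Let $\psi(h,\cdot)$ be the function (9) for $\xi^h$.

We claim that $\psi$ is jointly midpoint concave. Fix $(h_0,z_0)$ and $(h_1,z_1)$, and use a star for midpoints. Choose $y_k<\psi(h_k,z_k)$ and $z_k'>z_k$. Then
$$\liminf\mathbb P_{h_k/\sqrt n}(\xi_n\ge y_k)>\mathcal N(-z_k')\qquad(k=0,1).$$
Use the representation of Lemma 1, with $M$ so large that the total variation errors at the three balances tend to zero. The Bernoulli probabilities are affine in $h$ and satisfy $|p_e^1-p_e^0|=O(n^{-1/2})\kappa_e$. Theorem 2 therefore applies with $2n$ in place of $n$. In the limit it gives $\mathbb P(\xi^{h_*}\ge y_*)\ge\mathcal N(-z_*')$. Letting $z_k'\downarrow z_k$ and $y_k\uparrow\psi(h_k,z_k)$ proves the claim.

Since $\psi(0,z)=sz$, the claim gives
$$\psi(h,z)\ge\tfrac12\big(\psi(0,2z)+\psi(2h,0)\big)=sz+\tfrac12\psi(2h,0).$$
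The function $\psi(h,\cdot)$ is monotone and midpoint concave, hence concave. So $z\mapsto\psi(h,z)-sz$ is concave and bounded below on $\mathbb R$, and it equals a constant $m(h)$. In other words, $\xi^h$ is normal with mean $m(h)$ and variance $s^2$.

By (15), for every real $u$,
$$\log\mathbb E\exp(u\xi+hZ_0)=\tfrac12h^2+u\,m(h)+\tfrac12u^2s^2 .$$
The left side is convex in $h$, and $m(0)=0$. Thus $h^2+u(m(h)+m(-h))\ge0$ for all $u$, which forces $m(h)+m(-h)=0$.

The variances of $\xi_n$ under $\mathbb P_{h/\sqrt n}$ are bounded, so its means converge to $m(h)$. With $t=h/\sqrt n$ and $h>0$, monotonicity of $\omega$ gives
$$t\,\omega(t)\le\int_0^{2t}\omega(u)\,du=2\Lambda(0)-\Lambda(2t)-\Lambda(-2t)=o(\sqrt n).$$
Hence $\omega(t)=o(n)$, which is (c). ∎

### C.4 Sufficient conditions

*Proof of Proposition 1.* We may assume $n\ge256$. Let $t=n^{-1/4}$, and let $\omega_s$ be the function $\omega$ of the marketplace run at balance $s$. For $|s|\le1/2$, that marketplace has size between $n/2$ and $3n/2$. The monotonicity behind (13) gives
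$$\omega_s(t)\le\tfrac32\big[\Lambda'(s-\tfrac32t)-\Lambda'(s+\tfrac32t)\big].$$
The monotone function $\Lambda'$ takes values in an interval of length $n$, so $\int_{-1/2}^{1/2}\omega_s(t)\,ds\le5tn$. Outside a set of measure $\gamma$, we therefore have $\omega_s(t)\le5n^{3/4}/\gamma$. Since $\omega_s$ is nondecreasing, this gives kink-freeness. It also gives $\Omega(t)=O(n^{3/4})$, so Lemma 5 applies when $\delta=o(n^{-1/4})$. ∎

*Proof of Proposition 2.* **Step 1: extreme surroundings.** Let $B$ be a half-open square with integer corners and side $k$. Define $\Phi_B^+$ by keeping the counts in $B$, removing all outside demand, and making outside supply unlimited. Define $\Phi_B^-$ with the roles of outside demand and supply reversed. By (3), for types $i$ in $B$,
$$\epsilon_iD_i\Phi_B^-\le\epsilon_iA_i^+\le\epsilon_iD_i\Phi_B^+ .\tag{16}$$
The gap
$$H_B=\sum_{i\in B}\lambda_i\epsilon_i\big(D_i\Phi_B^+-D_i\Phi_B^-\big)$$
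lies in $[0,\bar\lambda k^2]$ and depends only on the arrivals in $B$. By (3) again, $H_B\le\sum_{B'}H_{B'}$ for any partition of $B$ into smaller squares.

**Step 2: the gap is small with positive probability.** Outside units can be matched only to units of $B$ within distance one of its boundary. The number of such units therefore bounds $|\Phi_B^+-\Phi_B^-|$, and its mean is at most $8\bar\lambda k$ at any balance. The derivative of $\mathbb E_t[\Phi_B^+-\Phi_B^-]$ is $\mathbb E_tH_B$, so
$$\int_0^1\mathbb E_tH_B\,dt\le16\bar\lambda k .$$
Fix $\zeta>0$ and let $a=32\bar\lambda/\zeta$. If $k>a$, some $t\le a/k$ has $\mathbb E_tH_B\le\zeta k^2/2$, and hence $\mathbb P_t(H_B\le\zeta k^2)\ge1/2$. The likelihood ratio of the arrivals in $B$ has second moment at most $\exp(\bar\lambda a^2)$ under $\mathbb P_0$. By Cauchy–Schwarz,
$$\mathbb P_0(H_B\le\zeta k^2)\ge p:=\tfrac14\exp(-\bar\lambda a^2).$$

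**Step 3: iterating over scales.** Choose an integer $b>\max(1,a,\bar\lambda/(p\zeta))$. Let $u_j$ be the supremum of $(\mathbb EH_B/k^2-\zeta)_+$ over all squares of side $k=b^j$ in all marketplaces of the sequence.

For $j\ge1$, split such a square into $b^2$ equal squares, and let $S$ be the sum of their gaps. By independence, $S$ has standard deviation at most $\bar\lambda k^2/b$. Since $H_B\le S$,
$$\mathbb EH_B-\zeta k^2\le\mathbb E\big[(S-\zeta k^2)\mathbf 1\{H_B>\zeta k^2\}\big]\le(1-p)(\mathbb ES-\zeta k^2)_++\bar\lambda k^2/b .$$
So $u_j\le(1-p)u_{j-1}+p\zeta$, with $u_0\le\bar\lambda$. There is therefore a side $k$, depending only on $\zeta$ and $\bar\lambda$, for which every square has $\mathbb EH_B\le3\zeta k^2$.

**Step 4: conclusion.** Cover the marketplace by at most $(\ell/k+1)^2$ disjoint squares of this side. Changing the balance from $0$ to $\pm t$ changes the law of the arrivals in each square by at most $t\bar\lambda k^2$ in total variation. Using the upper bound of (16) at balance $-t$ and the lower bound at balance $t$, we get
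$$\omega(t)\le(\ell+k)^2\big(3\zeta+2t\bar\lambda^2k^2\big).$$
Take $t=h/\sqrt n$. Since $n\ge c\ell^2$, this gives $\limsup\omega(t)/n\le3\zeta/c$. As $\zeta$ was arbitrary, the sequence is kink-free. ∎
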